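# Drawing the Lottery Once: Price of Anarchy of Competitive Multi-armed Bandit Games with Correct Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agents choose the same resource (arm) of unknown quality, a standard rule gives the reward and the observation to one of them, drawn afresh in every round. Li and Duan found a price of anarchy (PoA) as large as $N$ in this $N$-player game and proposed side payments as a remedy. Their worst case has impatient players with wrong beliefs. We ask how much loss is caused by the collision rule itself. For Bayesian players with a correct prior and independent arms, we prove that the PoA lies between $N$ and $22N$, although it is only $2-1/N$ in the one-shot game. We then draw the lottery only once, so that each arm has a permanent random owner who wins whenever it is present. This lowers the PoA to at most $e/(e-1)<1.582$, for every number of players, discount factor and information structure. The rule uses no payments, reports or knowledge of the priors. Under full disclosure the constant is tight as $N\to\infty$, even if owners are chosen with knowledge of the priors.

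## I. INTRODUCTION

Radios that share unfamiliar channels must learn which channels are good while competing to use them. Li and Duan [1] model this as a competitive multi-armed bandit (CMAB) game. When several players choose one arm, a lottery picks a winner, who alone receives and observes the reward. They obtain a PoA as large as $N$ and argue that informational mechanisms cannot make it bounded. They then design a mechanism based on reports and side payments. In their worst case, however, the discount factor tends to zero and all players underestimate the good arms. This leaves open what happens to forward-looking players whose prior is correct.

Free riding on information is the central inefficiency in strategic experimentation [2]–[4], where players do not compete for the arms. Thomas [5] adds congestion between two players. With many competing players, [6] and [7] design particular low-regret protocols that are approximate equilibria. PoA bounds are available for one-shot games: equal sharing gives $2-1/N$ [7]–[9], and [10] treats collisions that destroy the reward. None of these works bounds the discounted welfare of all equilibria of the $N$-player learning game.

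Local priority rules are a known tool for lowering the PoA in scheduling [11]. Bandits with fixed priorities have been studied through regret [12]. The idea that early ownership protects exploration is familiar from patent theory [13], [14]. For a central controller, [15] assigns bandits to machines once and for all, and [16] obtains constant-factor policies from single-arm relaxations. These works give no equilibrium guarantee for CMAB games.

We therefore ask two questions: *how much does the repeated lottery lose when beliefs are correct*, and *can the loss be made constant by changing only who wins a collision?*

- The first question is difficult because *opponents react to a deviation*. They can follow a player to a promising arm and take both its rewards and its observations. One-shot arguments, which hold the opponents' choices fixed, do not apply.
- The second is difficult because *the benchmark pools information*. The planner moves players between arms as it learns, whereas our rule knows neither the priors nor the rewards.

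Our contributions are as follows.

- *The exact order of the PoA under the lottery.* It lies between $N$ and $22N$. The lower bound holds with the collision-only feedback of [1]. Under full disclosure, even the best equilibrium can lose a factor arbitrarily close to $N$. The upper bound comes from sampling arms in proportion to the crowd last seen there.
- *A constant PoA without money.* Permanent random ownership gives every equilibrium at least a fraction $1-1/e$ of the optimum.
- *Matching limits.* Under full disclosure, no assignment of owners has a better asymptotic PoA. If arms are correlated and nothing is disclosed, no collision rule that ignores rewards has a bounded PoA.

Section II gives the model. Section III analyzes the lottery and Section IV analyzes ownership. Section V evaluates the bounds and Section VI concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATIONS

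### A. Competitive Reward Learning Model

There are $N\ge2$ players and $K>N$ arms. The means $\mu_k\in[0,1]$ are drawn independently from arbitrary, commonly known priors. Unlike [1], we allow equal means and the values $0$ and $1$.

In each round $t=1,2,\ldots$, the players simultaneously choose one arm each. On each chosen arm $k$, one chooser *wins* and receives a fresh Bernoulli$(\mu_k)$ reward. The others receive zero. Under the **lottery rule** of [1], the winner is uniform among the choosers, independently across arms and rounds.

Each player sees the number of players on its arm, whether it won, and its own reward. Under **no disclosure**, it sees nothing else. Under **full disclosure**, all past choices, winners and rewards are public. A general information structure may add any messages or recommendations.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\rho,\ H$ | Discount factor in $(0,1)$, and $H=1/(1-\rho)$ |
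| $m_k$ | Prior mean $\mathbb E\mu_k$ |
| $W(\pi)$ | Sum of the players' payoffs under profile $\pi$ |
| $\mathrm{OPT}$ | Value of the social planner |
| $V_\rho(S)$ | Optimal value of a lone player with arm set $S$, with $V_\rho(\emptyset)=0$ |

### B. Problem Formulations

**Selfish policies.** Player $n$ maximizes $\mathbb E\sum_t\rho^{t-1}r_n(t)$, where $r_n(t)$ is its reward. We study Nash equilibria in behavior strategies, in place of the empirical-mean belief model of [1].

With no or full disclosure, equilibria exist: take equilibria of the finite truncations [17] and pass to a pointwise convergent subsequence, as in [18]. This argument gives a symmetric equilibrium of a symmetric game. It also applies when some moves are forbidden at specified public histories.

**Socially optimal policy.** The planner pulls up to $N$ distinct arms per round and sees all outcomes. Its optimal expected discounted reward is $\mathrm{OPT}$.

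**Definition 1 (PoA).** For a collision rule and an information structure, $\mathrm{PoA}(N)$ is the supremum of $\mathrm{OPT}/W(\pi)$ over $K$, $\rho$, priors with $\mathrm{OPT}>0$, and Nash equilibria $\pi$.

**Definition 2 (Guarantee).** A strategy *guarantees* $v$ if its expected payoff is at least $v$ against all opponents. The opponents may coordinate, know all the means and see the entire past. They do not see the player's current random choice, or any lottery or reward draw in advance.

In equilibrium, each player earns at least what it can guarantee. PoA bounds obtained from guarantees therefore hold for every information structure.

## III. ANALYSIS OF POLICIES AND POA UNDER THE LOTTERY

### A. Analysis of Socially Optimal Policy

Let $X_{k,1},X_{k,2},\ldots$ be successive rewards of arm $k$. For $\lambda\ge0$, define

$$J_k^\rho(\lambda)=\sup_\tau\ \mathbb E\sum_{i=1}^{\tau}\rho^{i-1}(X_{k,i}-\lambda),$$

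where $\tau\in\{0,1,\ldots,\infty\}$ ranges over the stopping times of this sequence. The Lagrangian relaxation [20] of the planner's problem has value

$$U_\rho=\min_{\lambda\ge0}\Big\{NH\lambda+\sum_kJ_k^\rho(\lambda)\Big\}.\tag{1}$$

**Lemma 1.** *We have $\mathrm{OPT}\le U_\rho$. If $S$ contains each arm independently with probability $1/N$, then*

$$\mathbb E\,V_\rho(S)\ge(1-1/e)\,U_\rho/N.$$

Appendix A derives this from Whittle's product formula [19]. The first assertion is standard. The second is a correlation-gap calculation in the sense of [22], and is related to Weber's submodularity of $V_\rho$ [21].

### B. Analysis of Selfish Policies

Under the lottery, a player cannot simply run the optimal policy on a random set of arms, because its opponents can follow it. Waiting on each arm until it wins can slow its learning and divide its rewards, each by a factor of $N$.

The remedy is to run $h\le N$ *threads* at once. In every round each thread names an arm, based on the past, and different threads name different arms. The opponents cannot crowd all of these arms. They can still single out the valuable one, so every thread must be protected.

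**Algorithm 1: Sampling by the last collision count**

1. Set $b=N/h$, and set $w_j=b$ for $j=1,\ldots,h$.
2. In each round, pick thread $j$ with probability $w_j/\sum_iw_i$ and choose its arm.
3. If $c$ opponents are on that arm, set $w_j\leftarrow b+c$.
4. After a win, pass the observed reward to thread $j$.

**Lemma 2.** *Against any opponents, every thread $j$ satisfies the following.*

*(a) Its expected discounted number of wins is at least $(H-2h)/(2N)$.*

*(b) The round $t_{j,i}$ of its $i$-th win satisfies $\mathbb E\,t_{j,i}\le2Ni+2h$.*

*Both bounds also hold conditionally on any variables, such as the means, that are drawn before play independently of the algorithm's coins and the lotteries.*

The proof is in Appendix B. A long-run win rate of order $1/N$ can also be obtained from Blackwell approachability [23]. The error in Lemma 2 is at most one win, and this is what makes it usable at every discount factor.

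**Proposition 1.** *Under the lottery rule, every player can guarantee $\mathrm{OPT}/(22N^2)$.*

The proof is in Appendix C.

### C. PoA Analysis

We next show that a factor of $N$ can be lost at both extremes of disclosure.

**Proposition 2.** *For every $N\ge2$ and $\delta>0$, some instance with no disclosure has a Nash equilibrium $\pi$ with $\mathrm{OPT}/W(\pi)\ge N-\delta$.*

In the construction of Appendix D, opponents locate an explorer through collisions alone. They test the arms on which they meet it and eventually crowd whatever it finds. This threat need not be credible. The next result concerns all equilibria, so it also applies to every refinement.

**Proposition 3.** *For every $N\ge2$ and $\delta>0$, there is an instance with full disclosure in which every Nash equilibrium $\pi$ has $\mathrm{OPT}/W(\pi)\ge N-\delta$.*

Appendix E shows that nobody is willing to be the last explorer, an argument familiar from [3], [4].

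Summing Proposition 1 over the players and applying Propositions 2 and 3 gives our first main result.

**Theorem 1.** *Under the lottery rule, with either no disclosure or full disclosure,*

$$N\le\mathrm{PoA}(N)\le22N\qquad\text{for every }N\ge2.$$

*The upper bound holds for every information structure.*

## IV. RANDOM OWNERSHIP MECHANISM

In both lower bounds, a discoverer keeps only a $1/N$ share of its discovery, because the lottery is redrawn after the arm is found to be good. We now move the draw to before exploration begins.

**Definition 3 (Ownership rule).** Each arm has a permanent owner, who wins whenever it chooses that arm. If the owner is absent, the usual lottery is held among those present. Each player knows which arms it owns. Under full disclosure, the whole assignment is public.

Nobody is barred from any arm, and every chosen arm is used.

**Algorithm 2: Random ownership**

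1. Before round 1, give each arm an independent, uniformly random owner.
2. Tell each player $n$ its set of arms $S_n$.
3. Resolve all collisions by Definition 3.

**Theorem 2.** *Under random ownership, every player can guarantee $(1-1/e)\,\mathrm{OPT}/N$ in expectation over the assignment. Hence, for every $N$ and every information structure,*

$$\mathrm{PoA}(N)\le\frac e{e-1}.$$

The proof, in Appendix F, does not depend on what happens when the owner is absent. It therefore also covers the rule that draws one random ranking of the players for each arm, announces it, and reuses it forever.

One might hope to do better by choosing the owners carefully, or because players also use arms they do not own. Neither improves the worst case.

**Theorem 3.** *For every $\delta>0$ and all sufficiently large $N$, there is an instance with full disclosure such that every assignment of owners admits a Nash equilibrium $\pi$ with*

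$$\frac{\mathrm{OPT}}{W(\pi)}\ge\frac e{e-1}-\delta.$$

*In particular, the PoA of random ownership under full disclosure tends to $e/(e-1)$.*

The proof is in Appendix G. Finally, independence of the arms cannot be dropped from Theorem 2.

**Proposition 4.** *For $N\ge4$, there is an instance with correlated arms and no disclosure in which every strategy profile has $\mathrm{OPT}/W\ge\sqrt N/5$. This holds under every collision rule that uses neither rewards nor means.*

The proof is in Appendix H.

## V. NUMERICAL ILLUSTRATION

Table II evaluates proved bounds and involves no simulation. On the instances of Proposition 3, every lottery equilibrium loses, in the limit, a factor of at least $NH/(2N+H)$. The last row is Theorem 2.

**Table II: Bounds on $\mathrm{OPT}/W$, rounded to two decimals**

| $N$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Lottery, $\rho=0.95$, lower bound | 1.67 | 2.86 | 3.75 | 4.44 | 5.00 |
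| Lottery, $\rho=0.99$, lower bound | 1.92 | 3.70 | 5.36 | 6.90 | 8.33 |
| Random ownership, upper bound | 1.58 | 1.58 | 1.58 | 1.58 | 1.58 |

## VI. CONCLUSION

With correct independent priors, redrawing the collision winner in every round has a PoA of order exactly $N$. Drawing an owner once per arm lowers it to at most $e/(e-1)$, without payments or reports.

We have not determined the constant in Theorem 1. Our tightness result for $e/(e-1)$ concerns Nash equilibria of ownership rules under full disclosure. Richer priority rules, less disclosure or a restriction to credible threats might give a smaller constant.

## APPENDIX

### A. Proof of Lemma 1

Fix $\lambda$. Let $J_k(x)$ be the value defining $J_k^\rho(\lambda)$ when arm $k$ starts from a posterior $x$ with mean $m(x)$. If $x'$ is the posterior after one pull, then

$$J_k(x)\ge m(x)-\lambda+\rho\,\mathbb EJ_k(x'),\qquad J_k(x)\ge\rho J_k(x).$$

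By independence, the planner's posterior on arm $k$ changes only when it pulls $k$. Apply the first inequality in those rounds and the second in all others, and telescope. The expected discounted reward from arm $k$, less $\lambda$ per pull, is then at most $J_k^\rho(\lambda)$. The discounted number of pulls is at most $NH$, so summing over $k$ gives $\mathrm{OPT}\le U_\rho$.

The function $J_k^\rho$ is convex, has slopes in $[-H,0]$, and vanishes for $\lambda\ge1$. Thus $a_k=-(J_k^\rho)'/H$, defined almost everywhere, is nonincreasing with values in $[0,1]$. Put $A=\sum_ka_k$. For $\lambda\le1$, the expression in (1) equals $NH\lambda+H\int_\lambda^1A$. Since $A$ is nonincreasing,

$$U_\rho=H\int_0^1\min\{N,A(\lambda)\}\,d\lambda.\tag{2}$$

We use the following theorem of Whittle [19]. Consider one player with independent arms and rewards in $[0,1]$, who may retire at any time for a lump sum $z\in[0,H]$. Let $\phi_k(z)$ be its optimal value with arm $k$ alone. Then its optimal value with arm set $S$ is

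$$H-\int_z^H\prod_{k\in S}\phi_k'(y)\,dy.$$

Here $\phi_k(z)=z+J_k^\rho(z/H)$. Retiring for $z=0$ is of no benefit, so

$$V_\rho(S)=H\int_0^1\Big(1-\prod_{k\in S}(1-a_k(\lambda))\Big)d\lambda.$$

For the random set $S$, the expected integrand is

$$1-\prod_k(1-a_k/N)\ \ge\ 1-e^{-A/N}\ \ge\ (1-1/e)\min\{1,A/N\}.$$

Comparing with (2) completes the proof. ∎

### B. Proof of Lemma 2

Condition on the variables drawn before play, the entire past, and the opponents' current choices. Let $c_i$ be the number of opponents on the arm of thread $i$. Put $v_i=b+c_i$ and $\bar w=\sum_iw_i$. The arms are distinct, so $\sum_iv_i\le2N$.

Let $I_j$ indicate that thread $j$ wins in this round. Since $b\ge1$,

$$\mathbb EI_j=\frac{w_j}{\bar w(1+c_j)}\ge\frac{w_j}{\bar w\,v_j}.$$

Write $\Delta$ for the change during the round. Using $\ln x\le x-1$, we have

$$\mathbb E\,\Delta\sum_i\ln\frac{w_i}b=\sum_i\frac{w_i}{\bar w}\ln\frac{v_i}{w_i}\le\frac{2N}{\bar w}-1.$$

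We also have

$$\mathbb E\,\Delta\frac1{w_j}=\frac{w_j}{\bar w}\Big(\frac1{v_j}-\frac1{w_j}\Big)\le\mathbb EI_j-\frac1{\bar w}.$$

Define

$$\Psi_j=\frac1{w_j}+\frac1{2N}\sum_i\ln\frac{w_i}b.$$

This potential is bounded, nonnegative and initially equal to $h/N$. The terms in $1/\bar w$ cancel, giving

$$\mathbb E\,\Delta\Psi_j\le\mathbb EI_j-\frac1{2N}.\tag{3}$$

For (a), multiply (3) by $\rho^{t-1}$ and sum over $t$. Summation by parts and $\Psi_j\ge0$ give $\sum_t\rho^{t-1}\Delta\Psi_j(t)\ge-h/N$, and the claim follows.

For (b), sum (3) up to the bounded stopping time $\min\{t_{j,i},t\}$. This gives

$$\frac{\mathbb E\min\{t_{j,i},t\}}{2N}\le i+\frac hN.$$

Now let $t\to\infty$. ∎

### C. Proof of Proposition 1

By Lemma 1, it suffices to guarantee $U_\rho/(22N^2)$.

*Case 1: $H<4N$.* Order the arms so that $m_1\ge m_2\ge\cdots$. A stopping rule that starts arm $k$ earns at most $Hm_k$ in expectation and pays at least $\lambda$. Hence $J_k^\rho(\lambda)\le(Hm_k-\lambda)^+$. For $1\le h\le N$, take $\lambda=Hm_h$ in (1). Since $h\le NH$,

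$$U_\rho\le NH^2m_h+H\sum_{k\le h}(m_k-m_h)\le\frac{NH^2}h\sum_{k\le h}m_k.\tag{4}$$

If $H<4$, always choosing arm 1 guarantees $Hm_1/N$. This is at least $U_\rho/(4N^2)$ by (4) with $h=1$.

Otherwise let $h=\lfloor H/4\rfloor$, so that $x=h/H\in[1/8,1/4]$. Run Algorithm 1 with thread $k$ always naming arm $k$. By Lemma 2(a), applied conditionally on the means, and by (4), the payoff is at least

$$\frac{H-2h}{2N}\sum_{k\le h}m_k\ge\frac{x(1-2x)}{2N^2}\,U_\rho\ge\frac{3U_\rho}{64N^2}\ge\frac{U_\rho}{22N^2}.$$

*Case 2: $H\ge4N$.* Put $\beta=\rho^{2N}$ and $\alpha=(1-\rho)/(1-\beta)$, so that $1/(2N)\le\alpha\le1$. We first show that

$$U_\beta\ge\alpha^2U_\rho.\tag{5}$$

This is a discounted form of the truncation idea in [16]. For any stopping time $\tau$, the sequence

$$y_i=\mathbb E[X_{k,i}\mathbf 1\{\tau\ge i\}]=\mathbb E[\mu_k\mathbf 1\{\tau\ge i\}]$$

is nonincreasing. Since $\beta\le\rho$, stochastic dominance of the geometric weights gives

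$$(1-\beta)\sum_i\beta^{i-1}y_i\ge(1-\rho)\sum_i\rho^{i-1}y_i.$$

The discounted number of pulls is no larger under $\beta$ than under $\rho$. Therefore $J_k^\beta(\alpha\lambda)\ge\alpha J_k^\rho(\lambda)$. As $1/(1-\beta)=\alpha H$, substitution in (1) proves (5).

The player now assigns every arm independently and uniformly to one of $N$ blocks. It runs Algorithm 1 with one thread for each nonempty block $B_j$. That thread follows a deterministic optimal $\beta$-discounted policy on $B_j$, advancing one step at each of its wins.

Without changing the law of play, we may draw the player's successive rewards on each arm in advance, hidden from everyone. The $i$-th reward $Y_{j,i}$ of thread $j$ is a function of these sequences and the blocks. Conditionally on them, Lemma 2(b) and Jensen's inequality give

$$\mathbb E\,\rho^{t_{j,i}-1}\ge\rho^{2Ni+2N-1}=\rho^{4N-1}\beta^{i-1}\ge e^{-1}\beta^{i-1}.$$

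The last step uses $\rho\ge1-1/(4N)$. Multiply by $Y_{j,i}$, take expectations and sum. By Lemma 1 and (5), the payoff is at least

$$\frac1e\sum_j\mathbb EV_\beta(B_j)\ge\frac{1-1/e}{e}\,U_\beta\ge\frac{1-1/e}{4eN^2}\,U_\rho\ge\frac{U_\rho}{22N^2}.\qquad∎$$

### D. Proof of Proposition 2

Fix $\varepsilon\in(0,1/2)$, $D>1$ and an integer $L>D$. Put $M=LN$, $q=1/M$ and $H=D/q$. There is one *null* arm of mean $0$, and there are $M$ risky arms. Each risky arm is *good*, with mean $q$, with probability $p$. Otherwise its mean is $0$.

Write $\mathbb P_0$ for the law when no arm is good, and $\mathbb P_k$ for the law when only arm $k$ is good.

*Step 1: Scouts.* A *scout* remembers one target, initially the null arm. In each round it acts as follows.

- With probability $\varepsilon$, it probes a uniformly random risky arm. If it is not alone there, that arm becomes its target.
- With probability $\varepsilon$, it chooses its target.
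- Otherwise, it chooses the null arm.

At its first positive reward, it *settles* on that arm forever.

Suppose $N-1$ players choose the null arm in round 1 and are scouts afterwards. We claim that every strategy of the remaining player $n$ earns at most

$$\bar v=pD(1+2\varepsilon N)\Big(\frac DN+1+\frac{N^3}\varepsilon\Big)+M^2p^2H.\tag{6}$$

The last term covers the event that two or more arms are good. It remains to bound the payoffs under the laws $\mathbb P_k$.

Let $\sigma$ be the first round with a positive reward for anyone. Play under $\mathbb P_k$ and $\mathbb P_0$ can be coupled to agree until that reward. Hence

$$\mathbb P_k(\sigma=t)\le q\,\mathbb P_0(\text{arm }k\text{ is chosen in round }t).$$

Under $\mathbb P_0$, the expected number of risky arms chosen in a round is at most $1+2\varepsilon N$. Therefore

$$\sum_k\mathbb E_k\rho^{\sigma-1}\le D(1+2\varepsilon N).\tag{7}$$

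Now work under $\mathbb P_k$, given any history through round $\sigma$. Fix a scout and put $B=N^2/(\varepsilon q)$. Give the scout potential $0$ if it has settled, $B$ if it is unsettled with target $k$, and $B+M/\varepsilon$ otherwise. Condition on the other players' current choices. An unsettled scout is in one of two cases.

- Its target is not $k$. The potential cannot rise. If player $n$ chooses $k$, then with probability $\varepsilon/M$ the scout probes $k$ and the potential falls by at least $M/\varepsilon$.
- Its target is $k$. It settles with probability at least $\varepsilon q/N$, and it changes target with probability at most $\varepsilon(N-1)/M$. The expected change in potential is at most $-N+(N-1)=-1$.

So the potential never rises in expectation, and it falls by at least $1$ in expectation whenever $n$ chooses $k$ while this scout is unsettled. Sum over the scouts. The expected number of later rounds in which $n$ chooses $k$ while some scout is unsettled is at most

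$$(N-1)(B+M/\varepsilon)\le\frac{N^3}{\varepsilon q}.$$

Each such round pays $n$ at most $q$ in expectation. Once all scouts have settled, each round pays it at most $q/N$. Its payoff from round $\sigma$ on, discounted to that round, is thus at most $1+N^3/\varepsilon+D/N$. Together with (7), this proves (6).

*Step 2: The equilibrium.* We put a costly phase before an equilibrium continuation, as in [24]. Let $\pi^0$ be a symmetric equilibrium, with payoff $u$ for each player. If $u\le\bar v$, take $\pi=\pi^0$.

Otherwise, let $T\ge0$ be the largest integer with $\rho^Tu\ge\bar v$. Under $\pi$, everyone chooses the null arm for $T$ rounds and then starts $\pi^0$ afresh. A player who sees fewer than $N$ players on the null arm during those rounds becomes a scout instead.

Waiting reveals nothing about the means, and all opponents detect a departure at once. By (6), a player who first leaves in round $t\le T$ earns at most $\rho^{t-1}\bar v\le\rho^Tu$. A player who waits earns at most $\rho^Tu$, since $\pi^0$ is an equilibrium. Thus $\pi$ is an equilibrium. In both cases,

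$$W(\pi)\le N\bar v/\rho.$$

*Step 3: The planner.* Split the risky arms into $N$ groups of size $L$. In each group, cycle through the arms until one pays, and then keep it.

Until a reward occurs, each of the $N$ arms scheduled in round $t$ has had at most $t/L$ earlier pulls. So $\sum_k\mathbb P_k(\sigma=t)\ge Nq(1-qt/L)$. A first reward in round $t$ is followed by expected discounted reward $\rho^tD$. Since $\sum_t\rho^t=\rho H$ and $\sum_tt\rho^t=\rho H^2$,

$$\mathrm{OPT}\ge p(1-p)^{M-1}\rho ND^2(1-D/L).$$

As $p\to0$, the resulting lower bound on $\mathrm{OPT}/W(\pi)$ tends to

$$\frac{\rho^2D(1-D/L)}{(1+2\varepsilon N)(D/N+1+N^3/\varepsilon)}.$$

Let $L\to\infty$, which also sends $\rho\to1$. Then let $D\to\infty$, and finally $\varepsilon\to0$. The bound tends to $N$. ∎

### E. Proof of Proposition 3

Fix $H>1$ and an integer $L\ge1$. There are $M=LN$ risky arms, each with mean $1$ with probability $p$ and mean $0$ otherwise. There are also $K'=\lceil2H(2N+H)\rceil$ safe arms of known mean $s=p(2+H/N)$. The constants in $O(\cdot)$ below depend only on $N$, $H$ and $L$.

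We show that, for small $p$, no equilibrium chooses a risky arm with positive probability. Suppose one does. Consider the positive-probability histories at which no good arm is known and some player chooses an untried risky arm with positive probability. Among them, pick one with the most tried risky arms.

Let $n$ be such a player at this history, and let $k$ be such an arm. Let $x$ be the expected number of distinct untried risky arms that the other players choose in this round. We discount to this round, using $\rho H=H-1$.

*Choosing $k$.* This pays at most $p$ now. There are three possible continuations.

- No good arm is found. By maximality, no untried risky arm is chosen again on the equilibrium path. Player $n$ later earns at most $s(H-1)$.
- Exactly one good arm is found, which has probability at most $p(x+1)$. Later welfare is at most $(H-1)(1+Ns+Mp)$. Each other player earns at least $(H-1)/N$, since it could stay on that arm. So $n$ earns at most $(H-1)/N+O(p)$.
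- Several good arms are found, which has probability $O(p^2)$.

Since $k$ is in the support of an equilibrium strategy, the equilibrium continuation payoff of $n$ is at most

$$p+s(H-1)+p(x+1)(H-1)/N+O(p^2).\tag{8}$$

*A deviation.* Player $n$ chooses a uniformly random safe arm now. If a good arm is found in this round, it stays on that arm afterwards. Otherwise, it keeps choosing random safe arms.

It is alone on a random safe arm with probability at least $1-N/K'$. A good arm is found in this round with probability at least $px-O(p^2)$. The deviation therefore earns at least

$$sH(1-N/K')+px(H-1)/N-O(p^2).\tag{9}$$

Since $sHN/K'\le p/2$, expression (9) exceeds (8) by at least $p/2-O(p^2)$. For small $p$, this is a contradiction.

Hence every equilibrium has $W\le NHs=pH(2N+H)$. The planner can try $N$ new risky arms per round and keep the first good one, so

$$\mathrm{OPT}\ge p(1-p)^{M-1}NH^2(1-\rho^L).$$

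Letting $p\to0$ and then $L\to\infty$ gives the ratio $NH/(2N+H)$. This tends to $N$ as $H\to\infty$. ∎

### F. Proof of Theorem 2

Player $n$ ignores its opponents and all messages, and follows the Gittins index policy [25] on $S_n$. If $S_n$ is empty, it plays arbitrarily. Otherwise it wins in every round, so its observations and rewards have the same law as in the one-player problem. It thus earns at least $V_\rho(S_n)$ against any opponents.

The set $S_n$ contains each arm independently with probability $1/N$. Lemma 1 gives $\mathbb EV_\rho(S_n)\ge(1-1/e)\,\mathrm{OPT}/N$. Summing over the players bounds the PoA. ∎

### G. Proof of Theorem 3

Fix $s\in(0,1/2)$, an integer $L\ge2/s$, and $\rho$. Put $p=1/L$, so that $p\le s/2<1/4$. There are $LN$ risky arms, each with mean $1$ with probability $p$ and mean $0$ otherwise. There are also $N^2$ safe arms of known mean $s$.

Fix any assignment of owners. All $o(1)$ terms refer to $N\to\infty$ and are uniform over assignments and histories.

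*Step 1: A restricted game.* Call a player *lucky* once it has received a positive reward from a risky arm that it owns. Call a history *regular* if at least $N/4$ players are not lucky. Once a history is not regular, none of its extensions is.

At regular histories, impose two restrictions. A lucky player must choose the arm that made it lucky. No player may choose a risky arm owned by someone else. Other histories are unrestricted.

Let $\pi$ be a Nash equilibrium of this restricted game. At its regular histories, every risky arm known to be good is occupied by its owner.

*Step 2: Removing the restrictions.* We extend $\pi$ to the original game so that a first forbidden move never helps. A lucky player gains nothing from such a move, since staying on its arm earns the maximum payoff $H$.

Suppose instead that a player $n$ who is not lucky makes the first forbidden move, in round $t_0$. From the next round on, the others respond as follows.

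- Those who are lucky after round $t_0$ stay on their arms forever.
- The rest form a *reserve* and wait on a safe arm.
- Whenever $n$ reveals a new good arm that it does not own by winning there, including in round $t_0$, the reserve sends $g=\lceil1/s\rceil$ new guards to stay on that arm forever. This continues while the reserve lasts.

Discount to round $t_0$. Let $V^\circ$ be the optimal value of a lone player who has the risky arms of $n$, in their current states, and a sure arm paying $s$.

Define the *credited payoff* of $n$ by replacing its reward with $s$ whenever it does not choose one of its own risky arms. Nobody else chooses those arms, so everything else that $n$ observes can be simulated using randomness independent of them. Its expected credited payoff is therefore at most $V^\circ$.

We now compare the credited and actual payoffs. A safe arm pays at most $s$ in expectation, an untried risky arm at most $p$, and a known bad arm nothing. A good arm occupied by another player who owns it pays nothing. A guarded arm pays at most $1/(g+1)\le s$. The credit can thus fall short of the expected reward only after the reserve has run out. In round $t_0$, it exceeds the expected reward by at least $s-p\ge s/2$.

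Before round $t_0$, at least $N/4-1$ other players are not lucky. Given their choices, they become lucky in that round independently, each with probability at most $1/4$. By Chebyshev's inequality, the reserve has at least $N/8$ members with probability $1-o(1)$. It then lasts at least $\lfloor N/(8g)\rfloor$ rounds, since $n$ reveals at most one arm per round. The discounted weight of all later rounds is $o(1)$. So the actual continuation payoff of $n$ is at most

$$V^\circ-s/2+o(1).$$

Player $n$ could instead follow an optimal policy for $V^\circ$, using a uniformly random safe arm as the sure arm and keeping the first good arm it finds. This makes no forbidden move and earns at least $V^\circ-H/N$, which is larger when $N$ is large.

Any strategy can therefore be replaced, from its first forbidden move on, by a permitted continuation that is at least as good. Hence the extension of $\pi$ is a Nash equilibrium of the original game.

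*Step 3: Welfare.* Let $b_n$ be the number of risky arms owned by $n$. Let $G$ be the number of players who own a good risky arm, and put $\theta=(1-1/L)^L\ge0.3$. Since $\sum_nb_n=LN$, convexity gives

$$\mathbb EG=\sum_n\big(1-(1-p)^{b_n}\big)\le N(1-\theta).$$

The variable $G$ is a sum of $N$ independent indicators, so $\mathbb P(G>3N/4)=o(1)$. If $G\le3N/4$, play stays regular, and the means of the arms chosen in any round sum to at most $G+Ns$. Thus

$$W(\pi)\le NH\big(1-\theta+s+o(1)\big).$$

The planner can try all risky arms in $L$ rounds and then keep up to $N$ good ones. The number $Q$ of good arms has mean $N$ and variance at most $N$. Hence

$$\mathrm{OPT}\ge\rho^LH\,\mathbb E\min\{N,Q\}\ge\rho^LH(N-\sqrt N).$$

The ratio is at least $\rho^L/(1-\theta+s)-o(1)$. Choosing $s$ small, then $L$ large, and then $\rho$ close to $1$ proves the theorem. ∎

### H. Proof of Proposition 4

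Take $\rho=N^{-1/2}$ and $N$ independent clusters of $N$ arms each. All arms in a cluster share one mean, which is $1$ with probability $p$ and $0$ otherwise.

The planner tests every cluster in round 1 and fills a good cluster, if there is one, in round 2. So $\mathrm{OPT}\ge\rho N(1-(1-p)^N)$, which is asymptotic to $N^{3/2}p$ as $p\to0$.

A player expects at most $p$ in round 1. It then knows at most the mean of the cluster it chose, so it expects at most $2p$ in round 2. In each later round it expects at most $Np$, which bounds the probability that any cluster is good. Since $\rho\le1/2$,

$$W\le Np\Big(1+2\rho+\frac{N\rho^2}{1-\rho}\Big)\le4Np.$$

Taking $p$ small completes the proof. ∎
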